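# Cost Diversity Replaces Exploration: Tight Regret Bounds for Distributed Online LQR Control of Unknown LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ networked agents that control copies of one unknown linear time-invariant (LTI) system $(A,B)$ with Gaussian noise. They know a stabilizing gain, and each pays its own time-varying, uniformly positive definite quadratic cost. Let $\lambda_t$ be the smallest eigenvalue of the excitation that the *benchmark* gains would generate by time $t$, and let $\Phi$ solve $\Phi=\sum_{t\le T}m/(\Phi+\lambda_t)$. For every cost sequence known in advance, a distributed algorithm has expected regret $O(\Phi+m(D+\log mT))$ against the optimal controller that knows $(A,B)$, where $D$ is the network diameter. If $A$ is invertible and $B\neq0$, a matching lower bound shows that the local minimax regret on any fixed network is $\Theta(\Phi)$. The upper bound also holds when an oblivious adversary reveals the costs online and the benchmark is any tuple of strongly stable gains. Two agents with sufficiently different best gains in hindsight therefore achieve $O(\log T)$ regret with unknown dynamics and adversarial costs.

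## I. Introduction

A learner that controls an unknown linear system must normally pay for exploration. Under a fixed gain $K$ it observes only $A+BK$, so it has to perturb its inputs to separate $A$ from $B$. For this reason the optimal regret for the linear quadratic regulator (LQR) is of order $\sqrt T$ [4], [5].

Chang and Shahrampour [1] studied this trade-off in a network of identical unknown systems with local, time-varying costs. Their agents explore, estimate the model together, and then seek a common controller, with regret $O(T^{2/3}\log T)$. They left dynamic regret and coupled costs as open directions.

Their model contains a resource that their algorithm does not use. Different costs call for different gains, and different gains applied to the same plant reveal different parts of $(A,B)$. We ask how much exploration this can replace. For uniformly positive definite costs, the answer is given by the solution of

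$$\Phi=\sum_{t=1}^T\frac{m}{\Phi+\lambda_t},$$

where $\lambda_t$ measures the spread of the benchmark gains across agents and up to time $t$. We prove three results.

1. For every cost sequence known in advance, certainty equivalence with a self-tuned dither has regret $O(\Phi)$ on a fixed network (Theorem 1).
2. For every cost sequence and every plant with $A$ invertible and $B\ne0$, this order is locally minimax optimal, even among centralized algorithms (Theorem 2).
3. When an oblivious adversary reveals the costs online, the same bound holds against fixed strongly stable gains. Slowly drifting gains add a tracking term (Theorem 3). No excitation condition is imposed on the gains that the learner plays.

For plants with $A$ invertible and $B$ of full column rank, Section IV derives the following rates on fixed networks.

| Costs | Local minimax regret |
|---|---|
| Identical, constant and uncoupled | $\Theta(\sqrt T)$ |
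| Two agents, $Q_2=(1+\Delta)Q_1$, $R_2=R_1$, $0<\Delta\le1$ | $\Theta(\Delta^{-2}\log(1+\Delta^2\sqrt T))$ |
| A formation with shared states and a Laplacian coupling cost | $\Theta(\log T)$ |
| One agent, $Q_t=(1+t/T)Q$, constant $R$ | $\Theta(T^{2/5})$ |

### A. Related Literature

**(1) Distributed Online Control:** Regret $O(\sqrt T)$ is known for known dynamics [2], and $\tilde O(T^{2/3})$ for unknown dynamics [1], [3]. Multi-task representation learning gives $\tilde O(\sqrt{T/m})$ per agent in favorable cases [19]. Identical plants with coupled costs are a classical model [20].

**(2) Unknown Dynamics and Time-Invariant Costs:** The $\sqrt T$ rate is established in [4]–[7]. Polylogarithmic regret is possible with partial knowledge of the model [5], [8]–[10] or with singular input penalties [11]. Ziemann and Sandberg [12] explain $\sqrt T$ lower bounds through singular Fisher information, and we follow their use of the van Trees method. For constant costs and a fixed positive spread, the structured-model results [9], [10] already suggest a polylogarithmic rate. Our contribution is the exact order for all cost sequences, including degenerate ones, and its validity under adversarial costs.

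**(3) Online Control with Time-Varying Costs:** For known dynamics, see [13]–[15]. Applying Riccati updates to averaged costs appears in [15]. For unknown dynamics, [16] and [17] obtain $\tilde O(\sqrt T)$. From [16] we take the idea of absorbing model error into a negative regret term. Lale et al. [18] obtain polylogarithmic regret for partially observed systems, assuming persistent excitation throughout the controller class.

**(4) Identification without Exploration:** Söderström, Ljung and Gustavsson [21] showed that switching among regulators restores closed-loop identifiability. Their count of regulators reappears as our threshold on the number of agents. Related effects are known for price dispersion in dynamic pricing [22] and covariate diversity in bandits [23].

## II. Preliminaries and Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
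| $\lambda_{\min}$, $s_{\min}$ | Smallest eigenvalue, smallest singular value |
| $\Pi_{\mathcal B}$ | Frobenius projection onto $\mathcal B$ |
| $V^+$, $\otimes$ | Pseudoinverse, Kronecker product |
| $\sum_{i,s\le t}$ | Sum over all agents $i$ and all rounds $s\le t$ |

### B. Distributed LQR Control with Unknown Dynamics

Let $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times k}$, $\theta=[A\ B]$, $n=d+k$ and $T\ge3$. Each of $m$ agents observes and controls $q$ copies of this plant. The case $q=1$ gives the dynamics of [1], and $q>1$ allows costs that couple several plants. With $\mathbf A=I_q\otimes A$, $\mathbf B=I_q\otimes B$ and $\mathbf W=I_q\otimes W$,

$$x_{i,t+1}=\mathbf Ax_{i,t}+\mathbf Bu_{i,t}+w_{i,t},\qquad x_{i,1}=0 .$$

The noises $w_{i,t}\sim\mathcal N(0,\mathbf W)$ are independent, and $W\succ0$. Agent $i$ has cost matrices $L_{i,t}=(Q_{i,t},R_{i,t})$, fixed before play starts. The network cost of an algorithm $\mathcal A$ is

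$$\mathcal J(\mathcal A)=\mathbb E\sum_{i,t\le T}\big(x_{i,t}^\top Q_{i,t}x_{i,t}+u_{i,t}^\top R_{i,t}u_{i,t}\big).$$

In *preview mode*, each agent knows its own cost sequence. In *online mode*, it sees $L_{i,t}$ only after choosing $u_{i,t}$.

As in [13], a gain $K$ is *$(\kappa,\gamma)$-strongly stable* if $\|K\|\le\kappa$ and its closed-loop matrix equals $SZS^{-1}$ with $\|Z\|\le1-\gamma$ and $\|S\|\|S^{-1}\|\le\kappa$.

**Assumption 1.** We have $\|\theta\|_F\le\vartheta$. The agents know a gain $K_0$ that is $(\kappa_0,\gamma_0)$-strongly stable for $(A,B)$. All costs satisfy $\mu I\preceq Q_{i,t},R_{i,t}\preceq\mu^{-1}I$ for some $\mu\in(0,1]$.

This assumption is in force throughout. Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They depend on $d,k,q,\vartheta,K_0,\kappa_0,\gamma_0,\mu$, on bounds for the spectrum of $W$, and on the benchmark parameters $(\kappa,\gamma)$. They never depend on $m$, $T$, the graph or the cost sequence.

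**Benchmarks and Regret:** For a deterministic array $K=(K_{i,t})$, let $\mathcal J(K)$ be the cost of the policy $u_{i,t}=K_{i,t}x_{i,t}$, and put

$$\mathrm{Regret}(K)=\mathcal J(\mathcal A)-\mathcal J(K).$$

The best centralized causal controller that knows $\theta$ and all costs is an array $K^\star(\theta)$. Dropping the agent index, it is given by $P_{T+1}=0$ and

$$\begin{aligned}H_t&=R_t+\mathbf B^\top P_{t+1}\mathbf B,& K^\star_t&=-H_t^{-1}\mathbf B^\top P_{t+1}\mathbf A,\\ F_t&=\mathbf A+\mathbf BK_t^\star,& P_t&=Q_t+K_t^{\star\top}R_tK^\star_t+F_t^\top P_{t+1}F_t .\end{aligned}$$

Completing squares shows that every causal policy of finite cost satisfies

$$\mathrm{Regret}(K^\star)=\mathbb E\sum_{i,t\le T}\big\|H_{i,t}^{1/2}(u_{i,t}-K^\star_{i,t}x_{i,t})\big\|^2. \tag{1}$$

We write $J(\theta,K,L)$ for the steady-state cost of a stabilizing gain $K$, and $K^\infty(\theta,L)$ for its minimizer. This gain and its Riccati matrix are real analytic in $(\theta,L)$ for stabilizable systems and positive definite costs [27].

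**Network Structure:** The communication graph is connected and has diameter $D$. In each round, neighbors may exchange $O(n^2)$ real numbers. By summing up and broadcasting down a breadth-first tree, all agents obtain network sums with delay at most $2D$. Our algorithm never transmits a cost matrix.

### C. The Excitation of a Benchmark

For a gain $K$, define a positive semidefinite $n\times n$ matrix $G(K)$ by

$$p^\top G(K)p=\|I_q\otimes a^\top+(I_q\otimes v^\top)K\|_F^2,\qquad p=(a,v)\in\mathbb R^d\times\mathbb R^k .$$

For $q=1$, this is the covariance of $(x,Kx)$ when $x$ is standard Gaussian.

**Definition 1.** For an array $K$, let $\lambda_t(K)=\lambda_{\min}\big(\sum_{i,s\le t}G(K_{i,s})\big)$. Let $\Phi(K)$ be the unique positive solution of $\Phi=\sum_{t\le T}m/(\Phi+\lambda_t(K))$.

For bounded gains, the triangle inequality gives

$$G(K)\preceq2G(K')+2\|K-K'\|_F^2I,\qquad \|p\|^2\le2p^\top G(K)p+C\|v\|^2. \tag{2}$$

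By monotonicity, for every $y>0$,

$$\Phi(K)\le\max\Big\{y,\ \sum_{t\le T}\frac m{y+\lambda_t(K)}\Big\}. \tag{3}$$

Apply (3) to $K'$ with $y=\Phi(K)+\sum_{i,t}\|K_{i,t}-K'_{i,t}\|_F^2$ and use (2). This gives

$$\Phi(K')\le2\Phi(K)+\sum_{i,t}\|K_{i,t}-K'_{i,t}\|_F^2. \tag{4}$$

Finally, $0\le\lambda_t\le mqt$ implies $\sum_t1/(\Phi+qt)\le\Phi\le mT/\Phi$. Hence

$$c\log T\le\Phi(K)\le\sqrt{mT}. \tag{5}$$

## III. Algorithm and Theoretical Results

### A. Algorithm

Let $z^l_{i,s}=(x^l_{i,s},u^l_{i,s})\in\mathbb R^n$ be the state and input of plant $l$ of agent $i$. The network maintains

$$V_t=\sum_{i,l,\,s<t}z^l_{i,s}z_{i,s}^{l\top},\qquad \tilde\theta_t=\Big(\sum_{i,l,\,s<t}x^l_{i,s+1}z_{i,s}^{l\top}\Big)V_t^+ .$$

Put $\tau=2D+\lceil C_0\log(mT)\rceil$. At time $t$, every agent knows $V_{t-\tau}$ and $\tilde\theta_{t-\tau}$. Let $\mathcal B$ be the Frobenius ball of radius $r/2$ around $\tilde\theta_{\tau+1}$. Here $r$ is a small constant and $C_0$ a large one.

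**Algorithm 1** (agent $i$, round $t$; online mode has a drift parameter $\nu\ge0$).

1. *Warm-up.* If $t\le2\tau$, set $\hat K_{i,t}=I_q\otimes K_0$ and $\sigma_t=1$, and go to step 4.
2. *Model and dither.* Set $\hat\theta_t=\Pi_{\mathcal B}[\tilde\theta_{t-\tau}]$ and $\sigma_t^2=1/\max\{1,\lambda_{\min}(V_{t-\tau})\}$.
3. *Gain.* In preview mode, set $\hat K_{i,t}=K^\star_{i,t}(\hat\theta_t)$. In online mode, set $\hat K_{i,t}=K^\infty(\bar\theta_t,\bar L_{i,t})$, starting from $\bar\theta_{2\tau+1}=\hat\theta_{2\tau+1}$ and $\bar L_{i,2\tau+1}=(I,I)$.
4. *Action.* Apply $u_{i,t}=\hat K_{i,t}x_{i,t}+\sigma_t\eta_{i,t}$ with a fresh $\eta_{i,t}\sim\mathcal N(0,I)$.
5. *Averaging (online mode, $t>2\tau$).* With $\alpha_t=\max\{2/t,\nu^{2/3}\}$, set
$$(\bar\theta_{t+1},\bar L_{i,t+1})=(1-\alpha_t)(\bar\theta_t,\bar L_{i,t})+\alpha_t(\hat\theta_t,L_{i,t}).$$

*Safeguard.* After the warm-up, an agent switches permanently to $u=(I_q\otimes K_0)x$ if its gain is undefined, or if its state or proposed input has norm above $\log(mT)$.

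The dither variance equals the current uncertainty, so it decays quickly whenever the gains already excite the plant. The algorithm is not given $\lambda_t$ or $\Phi$.

### B. Theoretical Results: Regret Bounds

**Theorem 1 (costs known in advance).** For suitable constants $r$ and $C_0$, and for every cost sequence, Algorithm 1 in preview mode satisfies

$$\mathrm{Regret}(K^\star)\le C\big(\Phi(K^\star)+m(D+\log mT)\big).$$

**Theorem 2 (lower bound at every instance).** Suppose $A$ is invertible and $B\ne0$. There are constants $r_0,c,C>0$, which may also depend on $\theta$, such that the following holds for all $m$, $T$ and cost sequences. Put

$$\Phi=\Phi(K^\star(\theta)),\qquad\mathcal U=\{\theta':\|\theta'-\theta\|_F\le r_0/\sqrt\Phi\}.$$

Every causal algorithm, even a centralized one that knows $\mathcal U$, $W$ and all costs, satisfies

$$\sup_{\theta'\in\mathcal U}\mathrm{Regret}_{\theta'}(K^\star(\theta'))\ge c\,\Phi-C\sqrt m ,$$

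where the subscript indicates the true plant. Moreover, $\Phi(K^\star(\theta'))\le4\Phi$ for all $\theta'\in\mathcal U$.

Call the infimum of this supremum over algorithms the *local minimax regret*. Theorem 1 applies throughout $\mathcal U$ when the algorithm is tuned for $(\vartheta+1,\kappa_0,\gamma_0/2)$. On a fixed network, (5) absorbs the additive terms in both theorems for large $T$. Under the hypotheses of Theorem 2, **the local minimax regret is therefore $\Theta(\Phi)$, uniformly over cost sequences.**

**Theorem 3 (adversarial costs).** For suitable constants $r$, $C_0$ and $\nu_0>0$, run Algorithm 1 in online mode with $\nu\in[0,\nu_0]$. For every cost sequence and every array $K$ of $(\kappa,\gamma)$-strongly stable gains with $\|K_{i,t+1}-K_{i,t}\|_F\le\nu$,

$$\mathrm{Regret}(K)\le C\big(\Phi(K)+m(D+\log mT)+m\nu^{2/3}T\big).$$

In particular, take $\nu=0$ and any such gains $K_1,\dots,K_m$, for instance the best in hindsight. With $\lambda=\lambda_{\min}\big(\frac1m\sum_iG(K_i)\big)$,

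$$\mathrm{Regret}(K)\le C\Big(\frac{\log(1+\lambda\sqrt{mT})}{\lambda}+m(D+\log mT)\Big), \tag{6}$$

where the fraction is read as $\sqrt{mT}$ if $\lambda=0$.

**Remark 1.** We charge each agent the cost that it incurs, whereas [1] evaluates each trajectory under the summed cost. If $q=1$, every $L_{i,t}$ is the network average and the benchmark is one common gain, our regret is the mean of the individual regrets in [1]. In that case $\lambda_t=0$ and $\Phi=\sqrt{mT}$, the largest possible value. Thus consensus is the hardest case for learning. The model in [1] also permits singular costs, which we do not cover.

### C. Key Technical Challenges in the Proof

The first difficulty is that $\Phi$ describes the benchmark, while the data come from the learner. An adversary can keep the learner's gains nearly equal for a long time, even if the best gains in hindsight differ. Let $N$ be the total squared distance between the two arrays. Proposition 1 bounds the dither and the estimation error by $O(\Phi)$ plus an arbitrarily small multiple of $N$. Averaging with step $2/t$, instead of $1/t$, produces a term $-cN$ that cancels this multiple.

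The second difficulty is that standard least-squares bounds lose a factor $\log T$. We avoid the loss by centering the self-normalized bound at the deterministic excitation matrix of the benchmark.

For the lower bound, perturbing the plant also changes the optimal gains, which may add excitation. The equation for $\Phi$ shows that this effect is harmless at radius $\Phi^{-1/2}$.

## IV. Worked Examples

Rates in this section are local minimax regrets on a fixed network.

**Constant gains.** If $K_{i,t}=K_i$, then $\lambda_t=mt\lambda$. For $\lambda>0$, comparing the sum in Definition 1 with integrals gives

$$f(\lambda\Phi)\le mT\lambda^2\le f(\lambda\Phi+m\lambda^2),\qquad f(y)=y(e^y-1).$$

Since $(e^{y/2}-1)^2\le f(y)\le(e^y-1)^2$ and $\lambda\le q$,

$$\frac{\log(1+\lambda\sqrt{mT})}\lambda-mq\ \le\ \Phi\ \le\ \frac{2\log(1+\lambda\sqrt{mT})}\lambda. \tag{7}$$

This yields (6). For constant costs, take $K_i=K^\infty(\theta,L_i)$. Lemma 1(c) below gives $\sum_{i,t}\|K^\star_{i,t}-K_i\|_F^2\le Cm$, so by (4) the same rate describes $\Phi(K^\star)$.

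We also need an identity. Let $(K,P,F)$ and $(K',P',F')$ be the stationary solutions for one plant with costs $(Q,R)$ and $(Q',R)$, where $Q'\succ Q$. Subtracting the optimality conditions gives

$$K'-K=-(R+B^\top P'B)^{-1}B^\top(P'-P)F,\qquad F=(I+BR^{-1}B^\top P)^{-1}A .$$

Monotonicity of the Riccati map gives $P'-P\succeq Q'-Q$. If $A$ is invertible and $B$ has full column rank, it follows that

$$\|(K'-K)^\top v\|\ge c_\theta\,\lambda_{\min}(Q'-Q)\,\|v\|\quad\text{for all }v, \tag{8}$$

for some $c_\theta>0$.

**Corollary 1 (number of agents).** Let $q=1$, let $A$ be invertible, let $B$ have rank $\min\{d,k\}$, and let the costs be constant. If $m<1+k/d$, the rate is $\Theta(\sqrt T)$ for all positive definite costs. If $m\ge1+k/d$, it is $\Theta(\log T)$ for Lebesgue-almost all of them.

*Proof.* We have $\lambda>0$ exactly when $[K_2-K_1\ \cdots\ K_m-K_1]$ has rank $k$. This requires $(m-1)d\ge k$. Conversely, $\det\sum_iG(K_i)$ is analytic in the costs, so it suffices to find one tuple where it is nonzero. For $k\le d$, use (8).

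For $k>d$, choose input coordinates $u=(u',u'')$ in which $B=[B_1\ 0]$ with $B_1$ invertible. Give agent $i$ the cost $b_i\|x\|^2+\|u'\|^2+\|u''-M_iu'\|^2$. Here $b_2=2$, all other $b_i$ equal $1$, $M_1=M_2=0$, and $[M_3\ \cdots\ M_m]$ has rank $k-d$. The optimal input has $u''=M_iu'$, and the map $x\mapsto u'$ is invertible. By (8), the columns of $K_2-K_1$ span the $u'$ coordinates. The other differences span the $u''$ coordinates. ∎

**Corollary 2.** Let $A$ be invertible, let $B$ have full column rank, and fix $Q,Q_c,R\succ0$.

(a) *Two agents.* If $q=1$ and the costs are $(Q,R)$ and $((1+\Delta)Q,R)$ with $0<\Delta\le1$, the rate is $\Theta(\Delta^{-2}\log(1+\Delta^2\sqrt T))$.

(b) *Coupled costs.* Let one agent control $q\ge2$ plants with cost $(I_q\otimes Q+\mathcal L\otimes Q_c,\ I_q\otimes R)$, where $\mathcal L$ is a nonzero graph Laplacian. The rate is $\Theta(\log T)$.

(c) *Drifting costs.* If $m=q=1$ and $L_t=((1+t/T)Q,R)$, the rate is $\Theta(T^{2/5})$. Online mode also attains it.

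*Proof.* (a) Inequalities (2) and (8), and the smoothness of $K^\infty$, give $\lambda=\Theta(\Delta^2)$. Apply (7).

(b) Diagonalizing $\mathcal L$ orthogonally, with eigenvalues $\ell_j$, splits the problem into single plants with costs $(Q+\ell_jQ_c,R)$. The matrix $G$ is the sum of their $G$-matrices. One eigenvalue is zero and another is positive, so (8) gives $\lambda>0$.

(c) Let $K_t=K^\infty(\theta,L_t)$. Pairing rounds about $t/2$ apart and using (2) and (8) gives $\lambda_t\ge ct^3/T^2$ for $t\ge2$. The test vector $p=(-K_1^\top v,v)$ gives the matching upper bound. Hence $\sum_t1/(y+\lambda_t)=\Theta((T/y)^{2/3})$ for $1\le y\le T$, and $\Phi(K)=\Theta(T^{2/5})$.

Lemma 1(c) gives $\sum_t\|K_t-K_t^\star\|_F^2\le C$. Thus $\Phi(K^\star)$ has the same order by (4), and $\mathcal J(K)\le\mathcal J(K^\star)+C$ by (1) and Lemma 2. The gains $K_t$ are uniformly strongly stable by Lemma 1(a). Theorem 3 with $\nu=C/T$ adds only $O(T^{1/3})$. ∎

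## V. Conclusion

For uniformly positive definite costs, the price of not knowing the dynamics is bounded by the functional $\Phi$ of the benchmark gains. When $A$ is invertible and $B\ne0$, this price is locally unavoidable for every cost sequence. Differences between agents, coupling between plants and variation over time all enter through the same formula. Singular costs, adaptive adversaries and the optimal dependence on dimension are not addressed here.

## VI. Appendix

The proofs are organized as follows.

1. Section A establishes regularity and stability.
2. Section B bounds the dither and the estimation error.
3. Section C proves Theorems 1 and 3.
4. Section D proves Theorem 2.

### A. Riccati Recursions and Stability

Let $\Theta$ be the compact set of models allowed by Assumption 1. Let $\Theta^+$ be the corresponding set for $(\vartheta+1,\kappa_0,\gamma_0/2)$. A model perturbation of size $\epsilon$ reduces the stability margin of $K_0$ by at most $2\kappa_0^2\epsilon$ [1, Sec. VI-A]. Hence $\Theta^+$ contains a neighborhood of $\Theta$ of constant radius.

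**Lemma 1.** The following hold uniformly over $\Theta^+$ and over cost sequences. The agent index is omitted.

(a) For $t\le T$, we have $\mu I\preceq P_t\preceq CI$, $\|K^\star_t\|\le C$, $F_t^\top P_{t+1}F_t\preceq P_t-\mu I$ and $s_{\min}(F_t)\ge c\,s_{\min}(A)$. Consequently $\|F_{t-1}\cdots F_s\|\le C\rho^{t-s}$. The same holds for stationary solutions.

(b) The first two derivatives of $K_t^\star$ in $\theta$ are bounded by $C$. For a direction $\dot\theta=[\dot A\ \dot B]$, put $Y_t=\dot{\mathbf A}+\dot{\mathbf B}K^\star_t$. The derivatives of $P_t$ and $K_t^\star$ in this direction satisfy

$$\begin{aligned}\dot P_t&=F_t^\top\dot P_{t+1}F_t+Y_t^\top P_{t+1}F_t+F_t^\top P_{t+1}Y_t,\\ \dot K_t&=-H_t^{-1}\big(\dot{\mathbf B}^\top P_{t+1}F_t+\mathbf B^\top P_{t+1}Y_t+\mathbf B^\top\dot P_{t+1}F_t\big).\end{aligned} \tag{9}$$

(c) $\|K^\star_t-K^\infty(\theta,L_t)\|\le C\big(\rho^{T-t}+\sum_{s=t}^T\rho^{s-t}\|L_s-L_t\|\big)$.

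*Proof.* (a) Comparison with the policy $K_0$ bounds $P_t$, and hence $K_t^\star$. The matrix inequalities follow from $Q_t\succeq\mu I$, and they imply the decay of products. The optimality condition

$$R_tK_t^\star+\mathbf B^\top P_{t+1}F_t=0$$

gives $(I+\mathbf BR_t^{-1}\mathbf B^\top P_{t+1})F_t=\mathbf A$, which bounds $s_{\min}(F_t)$.

(b) Differentiating the recursion and the optimality condition gives (9). By (a), unrolling the first line bounds $\dot P_t$, and then $\dot K_t$. A second differentiation gives $\ddot P_t=F_t^\top\ddot P_{t+1}F_t+O(1)$, which is treated in the same way.

(c) Let $K,P,F$ be stationary for $L_t$. The two optimality conditions give

$$P_s-P=F_s^\top(P_{s+1}-P)F+Q_s-Q_t+K_s^{\star\top}(R_s-R_t)K .$$

Unroll this identity, and use that $K_t^\star$ is Lipschitz in $P_{t+1}$. ∎

Consider the pairs $(\theta,K)$ with $\theta\in\Theta$, where $K$ is either $(\kappa,\gamma)$-strongly stable or equal to $K^\infty(\theta,L)$ for an admissible $L$. They form a compact subset of the open set of stable pairs. Fix a compact neighborhood $\mathcal S$ of them inside that open set. On $\mathcal S$, closed-loop powers are bounded by $C\rho^j$, and smooth functions are Lipschitz with bounded derivatives.

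We choose $r$ and $\nu_0$ small first, and then $C_0$ large. If $T\le2\tau$, the total cost is at most $Cm\tau$ and both upper bounds hold. In Sections A–C we therefore assume $T>2\tau$.

We analyze an *ideal run* driven by the same noise. It has no safeguard, and the center of $\mathcal B$ is replaced by $\theta$ if $\|\tilde\theta_{\tau+1}-\theta\|_F>r/2$. In this run, $\theta\in\mathcal B$ and $\|\hat\theta_t-\theta\|_F\le r$ always hold. Lemma 4 transfers the bounds to the real run.

Let $\zeta_{i,t}=(w_{i,t},\eta_{i,t})$, and let $\mathcal F_t$ be generated by all $\zeta_{i,s}$ with $s<t$. Both $\hat K_{i,t}$ and $\sigma_t$ are $\mathcal F_{t-\tau}$-measurable. For a deterministic array with $\|K_{i,t}\|\le C$, put

$$N=\sum_{i,t\le T}\|\hat K_{i,t}-K_{i,t}\|_F^2,\qquad e_t=m\sum_{s\le t}\sigma_s^2 .$$

**Lemma 2.** In the ideal run, the gains are bounded and

$$\|x_{i,t}\|\le C\sum_{1\le j<t}\rho^j\|\zeta_{i,t-j}\| .$$

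The same state bound holds under each benchmark of Theorem 3. Moreover, in the ideal run,

$$\mathbb E\sum_{i,t\le T}\|u_{i,t}-K_{i,t}x_{i,t}\|^2\le C\,\mathbb E[N+e_T]. \tag{10}$$

*Proof.* In preview mode, $\|\hat K_{i,t}-K^\star_{i,t}(\theta)\|\le Cr$ after the warm-up. For small $r$, the Lyapunov inequality in Lemma 1(a) persists with $\mu/2$ in place of $\mu$.

In online mode, $(\theta,\hat K_{i,t})\in\mathcal S$ after the warm-up, and consecutive gains differ by at most $C\alpha_t$. This is small because $\alpha_t\le\max\{1/\tau,\nu_0^{2/3}\}$. The solution of $P=I+F^\top PF$ is Lipschitz on $\mathcal S$, so it is a time-varying Lyapunov function for any sufficiently slow sequence of gains. This argument also covers the benchmarks.

The warm-up adds only one switch. Hence closed-loop products decay geometrically, which gives the state bound.

For (10), note that $\|\hat K_{i,t}-K_{i,t}\|_F^2$ is bounded and is independent of $\zeta_{i,t-j}$ for $j\le\tau$. Therefore

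$$\mathbb E\big[\|\hat K_{i,t}-K_{i,t}\|_F^2\|x_{i,t}\|^2\big]\le C\,\mathbb E\|\hat K_{i,t}-K_{i,t}\|_F^2+C\rho^\tau .$$

Sum over $i$ and $t$, use $mT\rho^\tau\le1\le e_T$, and add the dither. ∎

### B. Precision of the System Estimates

For $t>2\tau$, write $U_t=V_{t-\tau}$ and $S_t=\sum_{i,l,\,s<t-\tau}w^l_{i,s}z_{i,s}^{l\top}$. When $U_t$ is invertible, $\tilde\theta_{t-\tau}-\theta=S_tU_t^{-1}$, so

$$\|\tilde\theta_{t-\tau}-\theta\|_F^2\le\frac{\beta_t}{\lambda_{\min}(U_t)},\qquad\beta_t=\mathrm{Tr}(S_tU_t^{-1}S_t^\top). \tag{11}$$

We use the method-of-mixtures inequality of [24]. For each row $S$ of $S_t$ and each deterministic $\Gamma\succ0$,

$$\mathbb E\left[\sqrt{\frac{\det\Gamma}{\det(\Gamma+U_t)}}\exp\Big(\frac{S(\Gamma+U_t)^{-1}S^\top}{2\|W\|}\Big)\right]\le1. \tag{12}$$

The next lemma is a small-ball argument in the spirit of [25].

**Lemma 3.** There is an event $\Omega$ of probability at least $1-C(mT)^{-4}$ on which $\|V_T\|\le(mT)^5$ and, for all $t>2\tau$,

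$$U_t\succeq c\Big(e_tI+\sum_{i,s\le t}G(\hat K_{i,s})\Big)\succeq I .$$

The constant $c$ does not depend on $C_0$.

*Proof.* Fix a unit vector $p=(a,v)$ and a round $s\ge2$. Condition on $\mathcal F_{s-1}$ and the dithers of round $s-1$. The vectors $y_i=(p^\top z^l_{i,s})_{l\le q}$ are then independent Gaussians. Their covariances $\Sigma_i$ satisfy

$$C\ge\mathrm{Tr}\,\Sigma_i\ge\lambda_{\min}(W)\,p^\top G(\hat K_{i,s})p+\sigma_s^2\|v\|^2\ge c\,p^\top\big(G(\hat K_{i,s})+\sigma_s^2I\big)p,$$

where the last step uses (2) and $\sigma_s\le1$. Whatever the mean of $y_i$, the conditional expectation of $\exp(-\|y_i\|^2)$ is at most

$$\det(I+2\Sigma_i)^{-1/2}\le\exp(-c\,\mathrm{Tr}\,\Sigma_i).$$

With $\mathcal G_t=\sum_{i,\,2\le s<t}(G(\hat K_{i,s})+\sigma_s^2I)$, iterating gives

$$\mathbb E\exp\big(c\,p^\top\mathcal G_tp-p^\top V_tp\big)\le1 .$$

By Lemma 2 and Markov's inequality, $\|V_T\|\le(mT)^5$ except with probability $C(mT)^{-4}$. Take a union bound over $t$ and over an $(mT)^{-5}$-net of the unit sphere. With the stated probability, $V_t\succeq c\mathcal G_t-C\log(mT)I$ for all $t\le T$.

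For $t>2\tau$, the warm-up gives $\mathcal G_{t-\tau}\succeq m(\tau-1)I$. For large $C_0$, this absorbs the logarithmic term. The omitted rounds $s=1$ and $t-\tau\le s\le t$ contribute at most $Cm\tau I\preceq C'\mathcal G_{t-\tau}$. This proves the first inequality. The second follows from $e_t\ge2m\tau$. ∎

**Lemma 4.** The expected cost of the real run exceeds that of the ideal run by at most $C$.

*Proof.* Apply (12) with $\Gamma=I$ at $t=2\tau+1$, together with Markov's inequality, Lemma 3 and (11). Except with probability $C(mT)^{-4}$,

$$\|\tilde\theta_{\tau+1}-\theta\|_F^2\le\frac{C\log(mT)}{m\tau}\le\frac{r^2}4 .$$

By Lemma 2, ideal states and inputs have sub-Gaussian tails. The probability that any of them exceeds $\log(mT)$ is at most $CmT\exp(-c\log^2(mT))\le C'(mT)^{-4}$. So the two runs coincide except with probability $C(mT)^{-4}$.

The safeguard and the stability of $K_0$ bound the fourth moments of real states and inputs by $C\log^4(mT)$. The real total cost therefore has second moment at most $C(mT)^4$. Costs are nonnegative, so the Cauchy–Schwarz inequality completes the proof. ∎

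The central estimate concerns

$$\Xi=\mathbb E\sum_{t>2\tau}m\big(\sigma_t^2+\|\hat\theta_t-\theta\|_F^2\big).$$

**Proposition 1.** In the ideal run, for every deterministic array with $\|K_{i,t}\|\le C$ and every $\delta\in(0,1)$,

$$\Xi\le C_\delta\big(\Phi(K)+m\tau\big)+\delta\,\mathbb EN .$$

*Proof.* Put

$$\Psi=\Phi(K)+m\tau,\quad M=\Psi+N,\quad\Gamma_t=\Psi I+\sum_{i,s\le t}G(K_{i,s}),\quad\pi_t=\frac m{\Psi+\lambda_t(K)} .$$

Both $\Gamma_t$ and $\pi_t$ are deterministic, and $\sum_t\pi_t\le\Psi$. The complement of $\Omega$ contributes at most $C$ to $\Xi$ and to $\mathbb Ee_T$. Steps 1 and 2 take place on $\Omega$.

*Step 1: the dither.* By (2) and Lemma 3, for $t>2\tau$,

$$\Gamma_t\preceq2MI+CU_t\preceq b_tU_t,\qquad b_t:=C'(1+M/e_t)\ge1 .$$

Taking smallest eigenvalues gives

$$e_t-e_{t-1}=m\sigma_t^2=\frac m{\lambda_{\min}(U_t)}\le b_t\pi_t. \tag{13}$$

The warm-up contributes at most $2\Psi$ to $e_T$. Rounds with $e_t\le\sqrt{\Psi M}$ contribute at most $\sqrt{\Psi M}$. In all other rounds, $b_t\le C\sqrt{M/\Psi}$. Hence (13) gives

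$$e_T\le C\sqrt{\Psi M}. \tag{14}$$

*Step 2: the estimation error.* Let $Z_t$ be the sum, over all rows and all $j\ge0$, of $2^{-j}$ times the variable in (12) with $\Gamma=2^{-j}\Gamma_t$. Then $\mathbb EZ_t\le2d$. Put

$$X_t=1+Z_t+\mathrm{Tr}(\Gamma_t^{-1}U_t).$$

Choose $j$ with $b_t\le2^j<2b_t$. Then $2^{-j}\Gamma_t+U_t\preceq2U_t$, and $\det(I+2^j\Gamma_t^{-1}U_t)\le(2b_tX_t)^n$. For this $j$, each variable in (12) is at most $2b_tZ_t$. Taking logarithms gives

$$\beta_t\le C\log(2b_tX_t)\le C\log(2b_t^2/\delta)+C\delta X_t/b_t,$$

where the second step uses $\log y\le y$ with $y=\delta X_t/b_t$.

Projection onto $\mathcal B$ does not increase the error. Thus (11) and (13) give

$$\sum_{t>2\tau}m\big(\sigma_t^2+\|\hat\theta_t-\theta\|_F^2\big)\le C_\delta\sum_{t>2\tau}\big(1+\sqrt{M/e_t}\big)(e_t-e_{t-1})+C\delta\sum_{t>2\tau}\pi_tX_t. \tag{15}$$

The first sum on the right is at most $e_T+2\sqrt{Me_T}$. By (14) and Young's inequality, the first term is therefore at most

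$$C_\delta\Psi^{1/4}M^{3/4}\le C'_\delta\Psi+\delta M .$$

*Step 3: expectations.* Write each input as $K_{i,s}x_{i,s}+(u_{i,s}-K_{i,s}x_{i,s})$. Lemma 2 and (14) give

$$\mathbb EU_t\preceq C\sum_{i,s\le t}G(K_{i,s})+C\,\mathbb E[N+e_T]\,I\preceq C\Gamma_t+C\,\mathbb E[M]\,I .$$

Since $\Gamma_t\succeq\Psi I$, we obtain $\mathbb EX_t\le C\,\mathbb EM/\Psi$. The last term of (15) thus has expectation at most $C\delta\,\mathbb EM$, with $C$ independent of $\delta$. Rescaling $\delta$ completes the proof. ∎

### C. Upper Bounds on the Regret

By Lemma 4, it suffices to treat the ideal run.

***Proof of Theorem 1.*** Take $K=K^\star(\theta)$. Lemma 1(b) gives $\mathbb EN\le C(m\tau+\Xi)$. Since $\Xi$ is finite, Proposition 1 with a small constant $\delta$ gives $\Xi\le C(\Phi(K^\star)+m\tau)$. By (1) and (10),

$$\mathrm{Regret}(K^\star)\le C\,\mathbb E[N+e_T]\le C(m\tau+\Xi).\qquad∎$$

For Theorem 3, we first pass to steady-state costs.

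**Lemma 5.** Suppose one agent applies $u_t=K_tx_t+\sigma_t\eta_t$ for $t_1\le t\le T$, where $K_t$ and $\sigma_t$ are $\mathcal F_t$-measurable. Suppose also that $(\theta,K_t)\in\mathcal S$, that $\mathbb E\|x_t\|^2\le C$, and that $\|K_{t+1}-K_t\|\le a_t$ for deterministic $a_t$. Then its expected cost over these rounds differs from $\mathbb E\sum_tJ(\theta,K_t,L_t)$ by at most

$$C\Big(1+\sum_ta_t+\mathbb E\sum_t\sigma_t^2\Big).$$

*Proof.* For $F=\mathbf A+\mathbf BK$, define

$$\mathsf C_{s,j}(K)=(F^j)^\top(Q_s+K^\top R_sK)F^j,\qquad\mathsf P_t(K)=\sum_{s=t}^T\mathsf C_{s,s-t}(K).$$

These are deterministic functions, because the costs are fixed in advance. On $\mathcal S$, the norm and the Lipschitz constant of $\mathsf C_{s,j}$ are at most $C\rho^j$. If $c_t$ denotes the cost in round $t$, then

$$\mathbb E\big[c_t+x_{t+1}^\top\mathsf P_{t+1}(K_t)x_{t+1}\mid\mathcal F_t\big]=x_t^\top\mathsf P_t(K_t)x_t+\mathrm{Tr}\big(\mathbf W\mathsf P_{t+1}(K_t)\big)+O(\sigma_t^2).$$

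Summing over $t$ shows that, up to the stated error, the expected cost equals

$$\mathbb E\sum_{t_1\le t<s\le T}\mathrm{Tr}\big(\mathbf W\mathsf C_{s,s-t-1}(K_t)\big).$$

Replacing $K_t$ by $K_s$ changes this by at most

$$C\sum_{t<s}\rho^{s-t}(a_t+\dots+a_{s-1})\le C'\sum_ta_t .$$

Finally, $\sum_{j\ge0}\mathrm{Tr}(\mathbf W\mathsf C_{s,j}(K))=J(\theta,K,L_s)$, and the missing tails sum to at most $C$. ∎

***Proof of Theorem 3.*** Fix an agent and drop its index. Sums over $t$ run from $t_1=2\tau+1$ to $T$. Since $1/\alpha_t-1/\alpha_{t-1}\le1/2$, every nonnegative sequence $(f_t)$ satisfies

$$\sum_t\Big(\frac{f_t-f_{t+1}}{\alpha_t}-f_t\Big)\le\frac{t_1}2f_{t_1}-\frac12\sum_tf_t. \tag{16}$$

Define the potential

$$\psi(\theta',L,K)=J(\theta',K,L)-J(\theta',K^\infty(\theta',L),L).$$

The stationary form of (1) is

$$\psi=\mathrm{Tr}\big(X(K-K^\infty)^\top H(K-K^\infty)\big),$$

where $X\succeq\mathbf W$ is the stationary state covariance under $(\theta',K)$ and $H\succeq\mu I$. For $(\theta',K)\in\mathcal S$ and admissible $L$, this has three consequences:

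- $c\|K-K^\infty\|_F^2\le\psi\le C$;
- the full gradient of $\psi$ has norm at most $C\|K-K^\infty\|_F$;
- the Hessian of $\psi$ is bounded.

Moreover, $J$ is linear in $L$. By the envelope theorem, the derivative of $\psi$ in a cost direction $L'$ is $J(\theta',K,L')-J(\theta',K^\infty,L')$. For small $r$ and $\nu_0$, all segments used below lie in $\mathcal S$.

Put

$$\psi_t=\psi(\bar\theta_t,\bar L_t,K_t),\quad\Delta_t=\|\hat K_t-K_t\|_F,\quad\xi_t=\|\hat\theta_t-\theta\|_F+\|\bar\theta_t-\theta\|_F,$$

with $K_{T+1}=K_T$. Taylor's formula and $\nu\le\alpha_t$ give

$$\psi_{t+1}\le(1-\alpha_t)\psi_t-\alpha_t\big[J(\bar\theta_t,\hat K_t,L_t)-J(\bar\theta_t,K_t,L_t)\big]+C\Delta_t(\alpha_t\xi_t+\nu)+C\alpha_t^2 .$$

The gradient $\nabla_\theta J$ is Lipschitz on $\mathcal S$. Replacing $\bar\theta_t$ by $\theta$ therefore changes the bracket by at most $C\Delta_t\xi_t$. Hence

$$J(\theta,\hat K_t,L_t)-J(\theta,K_t,L_t)\le\frac{\psi_t-\psi_{t+1}}{\alpha_t}-\psi_t+C\Delta_t\Big(\xi_t+\frac\nu{\alpha_t}\Big)+C\alpha_t .$$

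Sum this using (16), $\psi_t\ge c\Delta_t^2$, Young's inequality and $\nu^2/\alpha_t^2\le\alpha_t$:

$$\sum_t\big[J(\theta,\hat K_t,L_t)-J(\theta,K_t,L_t)\big]\le C\tau+C\sum_t(\xi_t^2+\alpha_t)-c\sum_t\Delta_t^2. \tag{17}$$

By convexity, $f_t=\|\bar\theta_t-\theta\|_F^2$ satisfies $f_{t+1}\le(1-\alpha_t)f_t+\alpha_t\|\hat\theta_t-\theta\|_F^2$. Another use of (16) gives

$$\sum_t\xi_t^2\le C\tau+C\sum_t\|\hat\theta_t-\theta\|_F^2 .$$

Also, $\sum_t\alpha_t\le2\log T+\nu^{2/3}T$.

Apply Lemma 5 to the learner with $a_t=C\alpha_t$, and to the benchmark with $a_t=\nu$. Sum (17) over agents. The warm-up contributes at most $Cm\tau$ to the cost and to $N$. We obtain

$$\mathrm{Regret}(K)\le C\big(m\tau+m\nu^{2/3}T+\Xi\big)-c\,\mathbb EN .$$

Proposition 1 with $\delta\le c/C$ proves the theorem. ∎

### D. Lower Bound on the Regret

***Proof of Theorem 2.*** Write $\lambda_t=\lambda_t(K^\star(\theta))$ and $h=r_0/\sqrt\Phi$. By (5), $h\le Cr_0$, so $\mathcal U\subset\Theta^+$ for small $r_0$.

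*Step 1: the radius.* The sequence $\lambda_t$ is nondecreasing, so Definition 1 gives $mt/(\Phi+\lambda_t)\le\Phi$. Therefore

$$mth^2\le r_0^2(\Phi+\lambda_t). \tag{18}$$

For $\theta'\in\mathcal U$ and small $r_0$, Lemma 1(b), (2) and (18) give

$$\lambda_t(K^\star(\theta'))\ge\frac{\lambda_t}2-Cmth^2\ge\frac{\lambda_t}2-\frac{\Phi+\lambda_t}4 .$$

Now (3) with $y=\Phi$ gives $\Phi(K^\star(\theta'))\le4\Phi$.

*Step 2: a direction that is poorly observed but changes the gains.* We claim that there is a constant power of two $t_0\ge4$ with the following property. For each power of two $t\in[t_0,T]$, some direction $\dot\theta$ with $\|\dot\theta\|_F\le C$ satisfies

$$\sum_{i,s\le t}\|Y_{i,s}\|_F^2\le C\lambda_t,\qquad\sum_{i,\ t/2\le s<t}\|\dot K_{i,s}\|^2\ge c\,mt. \tag{19}$$

Here $Y$ and $\dot K$ are evaluated at $\theta$. Let $\epsilon_0\le1/4$ be a small constant.

Suppose first that $\lambda_t\le\epsilon_0mt$. Let $p=(a,v)$ be a unit eigenvector for $\lambda_t$, and take $\dot\theta=yp^\top$ for any unit $y\in\mathbb R^d$. Then $\|Y_{i,s}\|_F^2=p^\top G(K^\star_{i,s})p$, so the first sum equals $\lambda_t$. One of its terms is at most $\epsilon_0$, so (2) gives $\|v\|\ge c$.

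Since $A$ is invertible, Lemma 1(a) gives $\|\dot{\mathbf B}^\top P_{i,s+1}F_{i,s}\|\ge c$ for $s<T$. Unrolling (9) then gives

$$\|\dot K_{i,s}\|\ge c-C\sum_{j=0}^{T-s}\rho^j\|Y_{i,s+j}\| .$$

Square and sum. The terms with $s+j>t$ contribute at most $Cm$, so the second sum in (19) is at least $c\,mt-C(\lambda_t+m)$. This is enough for small $\epsilon_0$ and large $t_0$.

Suppose instead that $\lambda_t>\epsilon_0mt$, and take $\dot\theta=\theta$. Then $Y_{i,s}=F_{i,s}$, so the first sum is at most $Cmt\le C'\lambda_t$. By (9), $\dot P_{i,s}\succeq0$ and

$$\dot K_{i,s}=-H_{i,s}^{-1}\mathbf B^\top(2P_{i,s+1}+\dot P_{i,s+1})F_{i,s}.$$

For $s<T$, this has norm at least $c$, because $B\ne0$ and $A$ is invertible. The claim follows.

*Step 3: a van Trees argument* (cf. [12], [26]). Draw $\theta'$ from the product squared-cosine density on a cube inscribed in $\mathcal U$. Its Fisher information in any unit direction is at most $Ch^{-2}$. Expectations now include this prior.

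Let $\mathcal R$ be the Bayes regret. We may assume $\mathcal R\le\Phi$, since otherwise we are done. Put

$$\varepsilon_{i,s}=\mathbb E\|u_{i,s}-K^\star_{i,s}(\theta')x_{i,s}\|^2 .$$

By (1) and Lemma 1(a),

$$\mu\sum_{i,s\le T}\varepsilon_{i,s}\le\mathcal R\le\Phi,\qquad\mathbb E\|x_{i,s}\|^2\le C\Big(1+\sum_{1\le j<s}\rho^j\varepsilon_{i,s-j}\Big). \tag{20}$$

Fix $t$ and $\dot\theta$ as in Step 2. The data consist of the algorithm's random seed and all states up to time $t$. Let $\mathsf S$ be the derivative, along $\dot\theta$, of the log joint density of $\theta'$ and the data. The prior score and the Gaussian transition scores are orthogonal, so

$$\mathbb E\mathsf S^2\le Ch^{-2}+C\sum_{i,s<t}\mathbb E\|\dot{\mathbf A}x_{i,s}+\dot{\mathbf B}u_{i,s}\|^2 .$$

Decompose

$$\dot{\mathbf A}x+\dot{\mathbf B}u=Yx+\dot{\mathbf B}\big(u-K^\star(\theta')x\big)+\dot{\mathbf B}\big(K^\star(\theta')-K^\star(\theta)\big)x .$$

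Then (18)–(20) give

$$\mathbb E\mathsf S^2\le C\big(h^{-2}+\lambda_t+\Phi+mth^2\big)\le Cr_0^{-2}(\Phi+\lambda_t). \tag{21}$$

For $t/2\le s<t$, let $g$ be the unit vector along $\dot K_{i,s}x_{i,s}$, or zero if that vector vanishes. Both $g$ and $u_{i,s}$ are functions of the data. The prior density vanishes on the boundary of the cube, so integration by parts in $\theta'$ gives

$$\begin{aligned}\mathbb E\big[g^\top(u_{i,s}-K^\star_{i,s}(\theta')x_{i,s})\,\mathsf S\big]&=\mathbb E\big[g^\top\partial_{\dot\theta}K^\star_{i,s}(\theta')x_{i,s}\big]\\&\ge\mathbb E\|\dot K_{i,s}x_{i,s}\|-Ch\,\mathbb E\|x_{i,s}\| .\end{aligned}$$

The inequality uses the second-derivative bound of Lemma 1(b).

The state $x_{i,s}$ contains the independent symmetric noise $w_{i,s-1}$. Hence

$$\mathbb E\|\dot K_{i,s}x_{i,s}\|\ge\mathbb E\|\dot K_{i,s}w_{i,s-1}\|\ge c\|\dot K_{i,s}\| .$$

The Cauchy–Schwarz inequality now yields

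$$\varepsilon_{i,s}\,\mathbb E\mathsf S^2\ge c\|\dot K_{i,s}\|^2-Ch^2\,\mathbb E\|x_{i,s}\|^2 .$$

Sum over $i$ and $t/2\le s<t$. By (19) and (20), the right side sums to at least

$$c\,mt-Ch^2(mt+\Phi)\ge(c-C'r_0^2)\,mt,$$

with $c$ and $C'$ independent of $r_0$. Fix $r_0$ small enough that this is at least $c\,mt/2$. Together with (21),

$$\sum_{i,\ t/2\le s<t}\varepsilon_{i,s}\ge\frac{c\,mt}{\Phi+\lambda_t}\ge c\sum_{t\le s<2t,\ s\le T}\frac m{\Phi+\lambda_s}.$$

*Step 4: summation.* The windows $[t/2,t)$ are disjoint, and the windows $[t,2t)$ cover $[t_0,T]$. Therefore

$$\mathcal R\ge c\sum_{s=t_0}^T\frac m{\Phi+\lambda_s}\ge c\Big(\Phi-\frac{t_0m}\Phi\Big).$$

If $\Phi\ge\sqrt{t_0m}$, this is at least $c(\Phi-\sqrt{t_0m})$. Otherwise that bound follows from $\mathcal R\ge0$. The supremum over $\mathcal U$ is at least $\mathcal R$, which proves the theorem. ∎

## References

[1] T.-J. Chang and S. Shahrampour, "Regret analysis of distributed online LQR control for unknown LTI systems," arXiv:2105.07310, 2021.

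[2] T.-J. Chang and S. Shahrampour, "Distributed online linear quadratic control for linear time-invariant systems," arXiv:2009.13749, 2020.

[3] T.-J. Chang and S. Shahrampour, "Regret analysis of distributed online control for LTI systems with adversarial disturbances," arXiv:2310.03206, 2023.

[4] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[5] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *ICML*, 2020.

[6] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[7] F. Wang and L. Janson, "Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics," arXiv:2202.05799, 2022.

[8] Y. Jedra and A. Proutiere, "Minimal expected regret in linear quadratic control," arXiv:2109.14429, 2021.

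[9] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, "On adaptive linear-quadratic regulators," *Automatica*, 2020.

[10] B. Lee, A. Rantzer, and N. Matni, "Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification," *L4DC*, 2024.

[11] L. Vignola, M. Zeilinger, and B. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[12] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680, 2022.

[13] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, and K. Talwar, "Online linear quadratic control," *ICML*, 2018.

[14] N. Agarwal, E. Hazan, and K. Singh, "Logarithmic regret for online control," *NeurIPS*, 2019.

[15] M. Akbari, B. Gharesifard, and T. Linder, "An iterative Riccati algorithm for online linear quadratic control," arXiv:1912.09451, 2019.

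[16] M. Simchowitz, K. Singh, and E. Hazan, "Improper learning for non-stochastic control," *COLT*, 2020.

[17] A. Cassel, A. Cohen, and T. Koren, "Rate-optimal online convex optimization in adaptive linear control," arXiv:2206.01426, 2022.

[18] S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, "Logarithmic regret bound in partially observable linear dynamical systems," *NeurIPS*, 2020.

[19] B. Lee, L. Toso, T. Zhang, J. Anderson, and N. Matni, "Regret analysis of multi-task representation learning for linear-quadratic adaptive control," arXiv:2407.05781, 2024.

[20] F. Borrelli and T. Keviczky, "Distributed LQR design for identical dynamically decoupled systems," *IEEE Trans. Automatic Control*, 2008.

[21] T. Söderström, L. Ljung, and I. Gustavsson, "Identifiability conditions for linear multivariable systems operating under feedback," *IEEE Trans. Automatic Control*, 1976.

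[22] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Operations Research*, 2014.

[23] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Management Science*, 2021.

[24] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[25] M. Simchowitz, H. Mania, S. Tu, M. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[26] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[27] D. Delchamps, "Analytic feedback control and the algebraic Riccati equation," *IEEE Trans. Automatic Control*, 1984.
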